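# Adversarial Consistency in Two-Stage Learning-to-Defer: A Short Proof and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage Learning-to-Defer (L2D), a rejector sends each query to one of several pre-trained agents. Montreuil et al. (2025) bound the regret of a rejector under attack by its regret for an adversarial margin surrogate. Their proof builds an optimally ordered rejector, applies the rearrangement inequality, and computes the optimal conditional deferral risk. We show that all three steps can be omitted: it is enough to exchange two agents in the ranking that the rejector already uses. The proof is short, invokes no outside result, and has the same hypotheses. It also corrects the statement. The printed factor $\Psi^u(1)$ makes the inequality false and must be replaced by $1/\Psi^u(1)$, which we prove optimal for every number of experts and every admissible class of rejectors.

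## 1 Introduction

Learning-to-Defer lets a system choose, query by query, between a predictive model and a panel of experts (Madras et al., 2018). In its *two-stage* form these agents are fixed, and only the routing rule, or *rejector*, is learned. An attacker who perturbs the rejector's input can therefore do harm without affecting any agent.

Montreuil et al. (2025) measure this harm by an adversarial deferral loss and propose a margin surrogate for it. Their main theorem is an $(\mathcal R,\mathcal G)$-consistency bound, which controls the deferral regret by the surrogate regret of the rejector and the regret of the model. The difficulty is that the surrogate depends on the ranking of all agents, whereas the deferral loss depends only on the first agent and on whether an attack can displace it.

This paper avoids optimizing the ranking. Given a rejector, we exchange its chosen agent with the cheapest one and realize the resulting order with full margins. The surrogate loss of every other agent can only decrease, and the two exchanged agents account for the rejector's whole deferral regret.

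Our contributions are:

1. We prove the $(\mathcal R,\mathcal G)$-consistency bound (Theorem 4.5) by a single exchange. Appendices A.1 and A.2 contain the entire proof.
2. We show that the constant $1/\Psi^u(1)$ is optimal (Proposition 4.6). In particular, the theorem is false with its printed constant $\Psi^u(1)$, and ours is the strongest valid bound of that form.

## 2 Related Works

**Learning-to-Defer.** Madras et al. (2018) trained the predictor and the deferral rule together, and Mozannar and Sontag (2020) gave a consistent multiclass surrogate for this *one-stage* problem. The *two-stage* problem was studied by Narasimhan et al. (2022), with consistency bounds by Mao et al. (2023b) for classification and by Mao et al. (2024) for regression. The adversarial formulation and the theorem considered here are due to Montreuil et al. (2025). Montreuil et al. (2026) study a one-stage analogue, which we do not treat.

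**Adversarial Robustness.** Bao et al. (2020) and Awasthi et al. (2021) studied the calibration of adversarial surrogates, and Frank and Niles-Weed (2023) proved an excess-risk bound for the binary $\rho$-margin loss. The closest precursors are the multiclass bounds of Awasthi et al. (2022) for adversarial sum losses and of Mao et al. (2023a, Theorem 5.2) for adversarial comp-sum losses. The proof of Montreuil et al. (2025) follows the latter. We keep one idea from this line of work: the rank of a label bounds its margin loss from below, with equality when the scores are well separated.

Exchanges are also classical. They are the elementary step behind the rearrangement inequality (Hardy et al., 1952, Chapter X), and Zhang (2004) swaps two scores to show that minimizers of pairwise losses preserve order. Mao et al. (2023a) modify two scores in their non-adversarial bounds. Our observation is that one exchange of *ranks*, followed by a separation of the scores, already gives the sharp adversarial bound.

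## 3 Preliminaries

**Multi-task scenario.** An example $z=(x,y,t)\sim\mathcal D$ consists of an input $x\in\mathcal X$, a class label $y$ and a regression target $t$. A model $g\in\mathcal G$ predicts both. Predictions are assessed by an arbitrary non-negative loss $\psi$.

**Consistency.** For a loss $L$ and a hypothesis $h$ in a class $\mathcal H$, let $\mathcal C_L(h,x)=\mathbb E[L(h,z)\mid x]$ be the conditional risk and $\mathcal E_L(h)=\mathbb E_x[\mathcal C_L(h,x)]$ the risk. Write $\mathcal E_L^*(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_L(h)$. The *conditional regret* and the *minimizability gap* are

$$
\Delta\mathcal C_L(h,x)=\mathcal C_L(h,x)-\inf_{h'\in\mathcal H}\mathcal C_L(h',x),
\qquad
\mathcal U_L(\mathcal H)=\mathcal E_L^*(\mathcal H)-\mathbb E_x\Big[\inf_{h'\in\mathcal H}\mathcal C_L(h',x)\Big].
$$

By these definitions,

$$
\mathcal E_L(h)-\mathcal E_L^*(\mathcal H)+\mathcal U_L(\mathcal H)=\mathbb E_x[\Delta\mathcal C_L(h,x)]. \tag{1}
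$$

As usual, the functions being integrated are taken to be measurable and integrable, so that these differences are defined.

**Adversarial robustness.** An attacker may replace $x$ by any point of $B_p(x,\gamma)=\{x'\in\mathcal X:\|x'-x\|_p\le\gamma\}$. For $\rho>0$ and $u>0$, the surrogates are built from

$$
\Psi_\rho(v)=\min\{\max\{0,1-v/\rho\},1\},
\qquad
\Psi^u(v)=\int_0^v(1+\xi)^{-u}\,d\xi .
$$

The ramp $\Psi_\rho$ is non-negative, equals $1$ for $v\le0$, and vanishes for $v\ge\rho$. The function $\Psi^u$ equals $\log(1+v)$ if $u=1$ and $[(1+v)^{1-u}-1]/(1-u)$ otherwise. It is increasing, with $\Psi^u(0)=0<\Psi^u(1)<1$.

**Two-Stage Learning-to-Defer.** The agents are indexed by $\mathcal A=\{0,\dots,J\}$, where $J\ge1$. Agent $0$ is the model, with cost $c_0=\psi(g(x),z)$. Agent $j\ge1$ is a fixed expert $m_j$, with cost $c_j=\psi(m_j(x),z)+\beta_j$ for a fee $\beta_j\ge0$. All costs are thus non-negative, and only $c_0$ depends on $g$. The complementary costs are $\tau_j=\sum_{i\ne j}c_i$.

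A rejector $r\in\mathcal R$ is a score function $r:\mathcal X\times\mathcal A\to\mathbb R$. It selects an agent $r(x)\in\arg\max_j r(x,j)$, with any fixed rule for ties.

## 4 Adversarial Consistency of Two-Stage Learning-to-Defer

We recall the losses of Montreuil et al. (2025), state the guarantees, and compare the two proofs.

### 4.1 Formulation

**Definition 4.1 (Adversarial Deferral Losses).** For $j\in\mathcal A$, let

$$
\widetilde\ell_j(r,x)=\sup_{x'\in B_p(x,\gamma)}1_{r(x')\ne j},
\qquad
\widetilde\Phi_j(r,x)=\sup_{x'\in B_p(x,\gamma)}\Psi^u\Big(\sum_{i\ne j}\Psi_\rho\big(r(x',j)-r(x',i)\big)\Big).
$$

The *true deferral loss* and its *margin surrogate* are

$$
\widetilde\ell_{\rm def}=\sum_{j\in\mathcal A}\tau_j\,\widetilde\ell_j(r,x)+(1-J)\sum_{j\in\mathcal A}c_j,
\qquad
\widetilde\Phi_{\rm def}=\sum_{j\in\mathcal A}\tau_j\,\widetilde\Phi_j(r,x).
$$

Costs are evaluated at the clean input. Infima for $\widetilde\ell_{\rm def}$ range over $\mathcal R\times\mathcal G$. Infima for $\widetilde\Phi_{\rm def}$ range over $\mathcal R$, with $g$ fixed.

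**Remark 4.2 (Conventions).** The displayed definition in Montreuil et al. (2025) has the opposite sign inside $\Psi_\rho$. We use the sign from their consistency proof (their Appendix D.5), since no bound holds with the other one (see Appendix A.3). Their appendix also counts a tie for first place as an error in $\widetilde\ell_j$. Our proofs apply verbatim under either treatment of ties.

### 4.2 Theoretical Guarantees

Call $r$ *separated at $x$* if there is an ordering $j_0,\dots,j_J$ of the agents such that

$$
r(x',j_k)\ge r(x',j_{k+1})+\rho\qquad\text{for all }x'\in B_p(x,\gamma)\text{ and }0\le k<J.
$$

The two hypotheses of the original theorem then read as follows.

**Definition 4.3 (Symmetric and Locally $\rho$-consistent).** The class $\mathcal R$ is *symmetric* if it is closed under permutations of the agents' scores. It is *locally $\rho$-consistent* if, for every $x$, it contains a rejector separated at $x$.

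Together they provide, at each $x$, a separated rejector with any prescribed ordering. We use this for one ordering only.

**Lemma 4.4 (Exchange Inequality).** *Suppose $\mathcal R$ is symmetric and locally $\rho$-consistent. Fix $x\in\mathcal X$, $r\in\mathcal R$ and weights $w_0,\dots,w_J\ge0$. Let $a=r(x)$, and let $b$ be an agent of largest weight. Then*

$$
\sum_jw_j\widetilde\Phi_j(r,x)-\inf_{s\in\mathcal R}\sum_jw_j\widetilde\Phi_j(s,x)
\;\ge\;\Psi^u(1)\big(w_b-w_a+w_a\widetilde\ell_a(r,x)\big).
$$

Appendix A.1 gives the proof. For deferral, $w_b-w_a$ is the price of choosing the wrong agent, and $w_a\widetilde\ell_a$ is the price of a choice that an attacker can overturn. This leads directly to the main theorem, proved in Appendix A.2.

**Theorem 4.5 ($(\mathcal R,\mathcal G)$-consistency Bound).** *Suppose $\mathcal R$ is symmetric and locally $\rho$-consistent. For every distribution $\mathcal D$, every $r\in\mathcal R$ and every $g\in\mathcal G$,*

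$$
\begin{aligned}
&\mathcal E_{\widetilde\ell_{\rm def}}(r,g)-\mathcal E^*_{\widetilde\ell_{\rm def}}(\mathcal R,\mathcal G)+\mathcal U_{\widetilde\ell_{\rm def}}(\mathcal R,\mathcal G)\\
&\qquad\le\frac1{\Psi^u(1)}\Big(\mathcal E_{\widetilde\Phi_{\rm def}}(r)-\mathcal E^*_{\widetilde\Phi_{\rm def}}(\mathcal R)+\mathcal U_{\widetilde\Phi_{\rm def}}(\mathcal R)\Big)
+\mathcal E_{c_0}(g)-\mathcal E^*_{c_0}(\mathcal G)+\mathcal U_{c_0}(\mathcal G).
\end{aligned}
$$

Whenever the minimizability gaps vanish, excess risks $\epsilon_0$ for the model and $\epsilon_1$ for the surrogate give an excess deferral risk of at most $\epsilon_0+\epsilon_1/\Psi^u(1)$. One may also replace $\mathcal E_{\widetilde\Phi_{\rm def}}(r)$ by the risk of any pointwise larger loss, which is how Montreuil et al. (2025) pass to their smooth surrogate.

The original statement has $\Psi^u(1)$ in place of $1/\Psi^u(1)$. Its proof reaches an inequality of the form $\Delta\mathcal C_{\widetilde\Phi}\ge\Psi^u(1)\,\Delta\mathcal C_{\widetilde\ell}$, which agrees with ours. The last display of their Appendix D.5 then moves the factor across without inverting it. The next result shows that the correction is necessary.

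**Proposition 4.6 (Sharpness).** *Let $J\ge1$ and $u>0$, and let $\mathcal R$ be any symmetric, locally $\rho$-consistent class. There are a classification problem with $0$–$1$ costs, a model $g$ and a rejector $r\in\mathcal R$ for which the quantity (1) equals $1$ for $\widetilde\ell_{\rm def}$, equals $\Psi^u(1)$ for $\widetilde\Phi_{\rm def}$, and equals $0$ for $c_0$.*

See Appendix A.3 for the construction. On this example Theorem 4.5 is an equality, while the printed bound asserts $1\le\Psi^u(1)^2$, which fails for every $u>0$. For $J=1$ the example is ordinary binary classification, so the same factor should also be inverted in the arXiv version of Mao et al. (2023a, Theorem 5.2).

### 4.3 Comparison with the Earlier Proof

**The surrogate.** The earlier proof sorts the weights and compares $r$ with a rejector that follows their full order. The two rankings may differ in every position. They are compared by applying the rearrangement inequality to the modified sequence $\Psi^u(1),\Psi^u(1),\Psi^u(2),\dots,\Psi^u(J)$. Our competitor need not be optimal, and its ranking differs from that of $r$ in at most two positions. The comparison is then one subtraction, and the exchange is never iterated.

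**The deferral loss.** The earlier proof computes the optimal conditional risk, splits the regret into two terms, treats one by cases, and normalizes the weights in the other. We need only a lower bound on the optimal conditional risk, and it follows at once from identity (5) below.

## 5 Conclusion

The consistency bound for adversarial two-stage deferral follows from exchanging the selected agent with the cheapest one, and its optimal constant is $1/\Psi^u(1)$. The proof uses neither the geometry of the ball nor the formula for $\Psi^u$. It therefore covers any perturbation set containing $x$ and any non-decreasing transform $\Psi$ with $\Psi(0)=0<\Psi(1)$.

## Impact Statement

This work is theoretical. Numerical guarantees derived from the earlier statement should be recomputed with the corrected constant.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.4

List the agents by non-increasing score $r(x,\cdot)$, starting with $a$. Let $k_j$ be the number of agents listed before $j$, so that $k_a=0$.

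At any point of the ball, each other agent scoring at least as high as $j$ contributes $1$ to the sum inside $\widetilde\Phi_j$. At $x$ itself there are at least $k_j$ such agents. If $\widetilde\ell_a(r,x)=1$, there is at least one such agent for $a$ at some point of the ball. Hence

$$
\widetilde\Phi_j(r,x)\ge\Psi^u(k_j),\qquad \widetilde\Phi_a(r,x)\ge\Psi^u(1)\,\widetilde\ell_a(r,x). \tag{2}
$$

Use the first bound for $j\ne a$ and the second for $a$. Since $\Psi^u(k_a)=0$,

$$
\sum_jw_j\widetilde\Phi_j(r,x)\ge\sum_jw_j\Psi^u(k_j)+\Psi^u(1)\,w_a\widetilde\ell_a(r,x). \tag{3}
$$

Now exchange $a$ and $b$ in the list, leaving it unchanged if $a=b$. By the hypotheses, some $s\in\mathcal R$ is separated at $x$ with this new ordering. Throughout the ball, an agent contributes exactly $1$ to the sum inside $\widetilde\Phi_j(s,x)$ if it precedes $j$ in the new list, and $0$ if it follows $j$. Agent $b$ has moved to position $0$, agent $a$ to position $k_b$, and no other agent has moved. Therefore

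$$
\sum_jw_j\widetilde\Phi_j(s,x)=\sum_jw_j\Psi^u(k_j)-(w_b-w_a)\Psi^u(k_b). \tag{4}
$$

Finally, $(w_b-w_a)\Psi^u(k_b)\ge(w_b-w_a)\Psi^u(1)$, because $w_b\ge w_a$ and either $b=a$ or $k_b\ge1$. Subtracting (4) from (3) proves the lemma. $\square$

### A.2 Proof of Theorem 4.5

Fix $x$, and let a bar denote conditional expectation given $x$. Put $a=r(x)$, choose $b$ minimizing $\bar c_j$, and let $\delta=\Delta\mathcal C_{c_0}(g,x)\ge0$.

Since $x$ lies in its own ball, $\widetilde\ell_j(r,x)=1$ for every $j\ne a$. Together with $\sum_j\bar\tau_j=J\sum_j\bar c_j$, this gives

$$
\mathcal C_{\widetilde\ell_{\rm def}}(r,g,x)=\sum_j\bar c_j-\bar\tau_a\big(1-\widetilde\ell_a(r,x)\big)=\bar c_a+\bar\tau_a\widetilde\ell_a(r,x). \tag{5}
$$

By the same identity, any pair $(r',g')$ pays at least the conditional cost of the agent it selects. Replacing $g$ by $g'$ lowers $\bar c_0$ by at most $\delta$ and leaves the other costs unchanged. Every pair thus has conditional risk at least $\bar c_b-\delta$, and

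$$
\Delta\mathcal C_{\widetilde\ell_{\rm def}}(r,g,x)
\le\bar c_a-\bar c_b+\bar\tau_a\widetilde\ell_a(r,x)+\delta
\le\frac{\Delta\mathcal C_{\widetilde\Phi_{\rm def}}(r,x)}{\Psi^u(1)}+\delta .
$$

The second inequality is Lemma 4.4 with $w_j=\bar\tau_j=\sum_i\bar c_i-\bar c_j$: the weight $w_b$ is largest, and $w_b-w_a=\bar c_a-\bar c_b$. Take expectations over $x$ and apply (1) to each of the three losses. $\square$

### A.3 Proof of Proposition 4.6

Let $\mathcal D$ be concentrated on one example, with input $x$, which $g$ classifies correctly and every expert misclassifies. Take the $0$–$1$ loss and zero fees. Then $c_0=0$ and $\tau_0=J$, while $c_j=1$ and $\tau_j=J-1$ for $j\ge1$. The quantities (1) are the conditional regrets at $x$, and that of the model is $0$.

Let $r\in\mathcal R$ be separated at $x$ with agent $1$ first and agent $0$ second. By (5), its deferral loss is $1$. Also by (5), the loss is never negative, and it is $0$ for a separated rejector with agent $0$ first. The deferral regret of $r$ is therefore $1$.

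For an arbitrary rejector, define the positions $k_j$ as in Appendix A.1. By (2), its surrogate loss is at least

$$
\sum_j\tau_j\Psi^u(k_j)=(J-1)\sum_{k=0}^J\Psi^u(k)+\Psi^u(k_0),
$$

with equality if it is separated at $x$. The infimum is thus attained by a separated rejector with $k_0=0$. Our rejector $r$ has $k_0=1$, so its surrogate regret is $\Psi^u(1)$. $\square$

The same example justifies the sign in Remark 4.2. With $J=1$ and the opposite sign, the surrogate loss of $r$ would be

$$
\sup_{x'\in B_p(x,\gamma)}\Psi^u\big(\Psi_\rho(r(x',1)-r(x',0))\big)=0,
$$

although its deferral regret is $1$. No multiplicative constant could then make the bound hold.
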